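# How Far Low-Rank Compression Moves the Equilibrium of a Typical Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncating the singular value decomposition of a zero-sum game can move its equilibria by a constant at arbitrarily small spectral error. The examples that prove this have specially placed singular vectors. We determine what happens when the singular vectors of an $n\times n$ game are uniformly random, for every list of singular values. There is a transition at rank $n/2$. Below it, the optimal strategies of the compressed game are exactly those lying in the discarded subspaces, and the two equilibrium sets stay apart however small the error. Above it, the $\ell_1$ distance between true and compressed equilibria is $4\sin(\theta/2)+o(1)$, where $\tan\theta-\theta=\frac{\pi}{2}(1/\tau-1)$ and $\tau$ is an explicit function of the singular values. A fraction $\theta/\pi$ of the actions enter or leave the support. The distance obeys a cube-root law and is largest for a flat spectrum. We also find the exploitability of the compressed equilibrium and the optimal reweighting of the retained singular values. The proofs rest on a rigidity theorem for approximate solutions that needs no margin, condition number or regularization.

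## 1 Introduction

The truncated singular value decomposition (SVD) is the best low-rank approximation of a payoff matrix (Eckart & Young, 1936). Anonymous (2026) showed that this optimality does not protect equilibria: no function of the spectral error that vanishes at zero bounds the distance between the equilibrium sets of a game and its truncation. That paper also gives sufficient conditions for stability, in terms of the equilibrium face, an outside-action margin and a local error constant. These quantities are generally unknown until the game is solved.

Someone choosing a rank usually looks only at the singular values. We therefore ask: *for given singular values and a typical orientation of the singular vectors, how many directions must be kept, and how far does the equilibrium move when the rest are dropped?*

Local perturbation theory does not answer this, because a positive fraction of the support changes and no face stays fixed. We instead compute the joint law of the two equilibria. The answer depends on the spectrum through one number.

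Our contributions are:

- **An exact displacement law.** For any two spectra of more than half rank, we find the limiting distance between the equilibria and the overlap of their supports (Theorem 4.1). For truncation, this gives a cube-root law and a sharp bound in terms of the rank alone (Theorem 4.2).
- **A threshold at half rank.** Truncation to a fixed fraction of the rank below one half fails for every spectrum, however fast it decays (Theorem 4.3).
- **Consequences for the returned strategy.** Its exploitability is proportional to the Frobenius error, with an explicit constant (Theorem 4.4). An explicit reweighting of the retained singular values minimizes its displacement (Proposition 5.4).

## 2 Related Work

Work on random zero-sum games has concentrated on one game at a time. Cover (1966) found the law of the sign of the value by the orthant count that underlies Wendel's theorem (Wendel, 1962). Jonasson (2004) studied the support size, and Brandl (2017) used sign symmetry to find the exact support law of symmetric games. Berg & Engel (1998) predicted the law of the equilibrium weights by the replica method. Cosson & Massoulié (2026) bounded the fluctuations of the value for Gaussian and Haar orthogonal payoffs. The closest result is due to Zhou (2026), who proved, among other things, that the weights have a half-Gaussian profile for i.i.d. symmetric entries of finite variance. We obtain that profile for arbitrary singular values, where the entries are dependent. We also obtain the joint law for two games, which is what a question about compression requires.

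Several tools are borrowed. Our fixed-point equation is the Peaceman–Rachford form of the equilibrium conditions (Lions & Mercier, 1979), and our iteration is a rescaling of that of Halpern (1967). We analyze it by the conditioning method of approximate message passing (Bolthausen, 2014; Rangan et al., 2019; Fan, 2022). Akjouj et al. (2023) and Gueddari et al. (2024) applied that method to complementarity problems from ecology, where self-regulation supplies strong monotonicity. A zero-sum game has no such term, and Theorem 5.1 takes its place. Proposition 5.4 is an analogue for games of optimal singular value shrinkage (Gavish & Donoho, 2017).

## 3 Problem Setup

In the game $M\in\mathbb R^{n\times n}$, the payoff $x^\top My$ is maximized over $x$ and minimized over $y$, both in the simplex $\Delta$. Write $\mathrm{NE}(M)$ for the equilibrium set and
$$\mathrm{Gap}_M(x,y)=\max_i(My)_i-\min_j(M^\top x)_j .$$
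The distance between strategy pairs is $\|x-x'\|_1+\|y-y'\|_1$, which is at most 4. The Hausdorff distance $d_H$ is taken in this metric.

**Random orientation.** Let $U,V$ be independent Haar orthogonal matrices. A *spectrum* is a deterministic $\sigma\in[0,\infty)^n$, and $M_\sigma=U\operatorname{diag}(\sigma)V^\top$. A spectrum is *admissible* if more than $n/2$ of its entries are positive. In statements about truncation, $\sigma_1\ge\dots\ge\sigma_n>0$, the game is $M=M_\sigma$, and $M_k$ keeps the first $k$ terms of its SVD.

Spectra may vary arbitrarily with $n$. For random quantities, $o(1)$ means convergence to zero in probability, and "w.h.p." means with probability tending to one.

**Balancing scale and alignment.** An admissible spectrum has a unique $\lambda>0$ with
$$\sum_j\frac{\sigma_j^2}{\sigma_j^2+\lambda^2}=\frac n2 .$$
Its *angles* $\phi_j=2\arctan(\sigma_j/\lambda)$ satisfy $\sum_j\cos\phi_j=0$. The *alignment* of two angle vectors, or of the corresponding spectra, is
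$$\tau=\frac1n\sum_j\cos(\phi_j-\phi_j').$$

**The displacement function.** For standard Gaussians $G,G'$ of correlation $\rho$, put
$$K(\rho)=\mathbb E|G||G'|=\tfrac2\pi\big(\sqrt{1-\rho^2}+\rho\arcsin\rho\big).$$
The function $K$ is 1-Lipschitz. Since $K-\rho K'>0$ on $(-1,1)$, the map $\rho\mapsto\rho/K(\rho)$ is an increasing homeomorphism of $[-1,1]$. Define $\Theta(\tau)\in[0,\pi]$ and $D(\tau)$ by
$$\cos\Theta=\tau K(\cos\Theta),\qquad D(\tau)=4\sin(\Theta/2).$$
For $\tau>0$ the first equation reads $\tan\Theta-\Theta=\frac\pi2(1/\tau-1)$. The function $D$ is continuous and decreasing, with $D(0)=2\sqrt2$ and $D(\tau)\sim(12\pi(1-\tau))^{1/3}$ as $\tau\to1$.

## 4 Theory

**An Exact Displacement Law.** The alignment determines how the equilibria of two games with common singular vectors differ.

**Theorem 4.1 (Displacement law).** *Let $\sigma,\sigma'$ be admissible, with alignment $\tau$. The following hold uniformly over $(x,y)\in\mathrm{NE}(M_\sigma)$ and $(x',y')\in\mathrm{NE}(M_{\sigma'})$.*

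*(i) The empirical laws of $(nx_i,nx_i')$ and $(ny_i,ny_i')$ are within $o(1)$, in quadratic Wasserstein distance, of the law of $\sqrt{2\pi}\,(G_+,G_+')$. Here $G,G'$ are standard Gaussians of correlation $\cos\Theta(\tau)$.*

*(ii) $\|x-x'\|_1+\|y-y'\|_1=D(\tau)+o(1)$.*

*(iii) Suppose both ranks exceed $n/2$ by $\omega(\sqrt n)$. Then every support has size $n/2+o(n)$, and each player's two supports have symmetric difference of size $(\Theta(\tau)/\pi+o(1))n$.*

**Above Half Rank, the Rank Controls the Error.** For $k>n/2$, let $\lambda_k$ be the balancing scale of $M_k$ and $\tau_k$ its alignment with $M$. Define
$$m_k=\frac1n\sum_{j>k}\frac{\sigma_j^2}{\sigma_j^2+\lambda^2}.$$
Thus $nm_k$ counts the discarded degrees of freedom of ridge regression with penalty $\lambda^2$.

**Theorem 4.2 (Cube-root law and rank bound).** *For $n/2<k<n$ we have $d_H(\mathrm{NE}(M),\mathrm{NE}(M_k))=D(\tau_k)+o(1)$, where*
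$$\tau_k=1-\frac{4m_k}{1+\lambda_k/\lambda}\ \ge\ \sqrt{2k/n-1}.$$
*Equality holds for a flat spectrum. In particular, $D(\tau_k)$ lies between two universal positive multiples of $m_k^{1/3}$.*

Dropping $o(n)$ directions therefore moves the equilibrium by $o(1)$ for every spectrum. Since $m_k\le\|M-M_k\|_F^2/(n\lambda^2)$, approximation error does control displacement in this regime, once it is measured against $\lambda$.

**Below Half Rank, the Equilibria Lie in the Kernel.** At lower ranks, each player can cancel the entire compressed payoff.

**Theorem 4.3 (Collapse).** *For $1\le k<n$, the identity*
$$\mathrm{NE}(M_k)=(\Delta\cap\ker M_k^\top)\times(\Delta\cap\ker M_k)$$
*holds with probability exactly $\mathbb P(\mathrm{Bin}(n-1,\frac12)\ge k)^2$. For every spectrum and every $k\le n/2$,*
$$d_H(\mathrm{NE}(M),\mathrm{NE}(M_k))\ge D\Big(\frac{k}{n-k}\Big)-o(1).$$
*If $k=o(n)$, the distance tends to its maximum value 4.*

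The probability is a direct consequence of Wendel's theorem. The distance bound uses the method of Section 5.

**Exploitability Follows the Frobenius Error.** Anonymous (2026) separates preservation of the equilibrium set from the quality of one returned strategy. In typical games these obey different laws.

**Theorem 4.4 (Exploitability).** *Let $n/2<k\le(1-\delta)n$ for a fixed $\delta>0$, put $E=M-M_k$, and assume $\|E\|_F/\|E\|_2\to\infty$. If $\hat z\in\mathrm{NE}(M_k)$ is chosen as a measurable function of $M_k$, then*
$$\mathrm{Gap}_M(\hat z)=(1+o(1))\,4\sqrt{\pi\log n}\ \frac{\|E\|_F}{n^{3/2}}.$$
*If also $\|M\|_F/\|M\|_2\to\infty$, this is $(\sqrt{2\pi}+o(1))\|E\|_F/\|M\|_F$ times the gap of the uniform pair.*

Under these hypotheses, discarding a fixed share above $1/(2\pi)$ of the squared Frobenius norm makes the compressed equilibrium more exploitable than uniform play. Appendix A proves all four theorems.

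## 5 Method

**Equilibria as Fixed Points.** From now on, vectors in $\mathbb R^n$ or $\mathbb R^{2n}$ carry the inner product $\langle a,b\rangle=n^{-1}\sum_i a_ib_i$ and its norm $\|\cdot\|$. The Euclidean norm is $\|\cdot\|_2$. The operations $|a|$ and $a_\pm=\max(\pm a,0)$ act by coordinates.

For $\phi\in[0,\pi]^n$, put $\Phi=\operatorname{diag}(\phi)$ and $W=U\oplus V$, and define the orthogonal matrix
$$Q=W\begin{pmatrix}\cos\Phi&\sin\Phi\\-\sin\Phi&\cos\Phi\end{pmatrix}W^\top .$$
If $\phi$ lists the angles of a game $M$ scaled to have $\lambda=1$, then for all $x,y$,
$$Q\,(x-My,\ y+M^\top x)=(x+My,\ y-M^\top x).\tag{1}$$
At an equilibrium of value zero, complementary slackness turns (1) into $Q|u|=u$, where $u$ is its right side.

Call a sequence of angle vectors *balanced* if $n^{-1}\sum_j\cos\phi_j\to0$. A *near-solution* is a random vector $u$ whose norm is bounded by a constant w.h.p. and for which $\|u-Q|u|\|=o(1)$. It may depend on $U,V$ in any way. The four *parts* of $u=(h,g)$ are $h_+,h_-,g_+,g_-$.

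**Theorem 5.1 (Rigidity).** *Let $\phi$ be balanced, and let $f,f'$ be corresponding parts of two near-solutions. Then*
$$\|f\|=\sqrt\pi\,\langle\mathbf 1,f\rangle+o(1),\qquad \langle f,f'\rangle=\|f\|\|f'\|+o(1).$$

The proof starts from a damped equation with Gaussian forcing, whose solution has an exact symmetry. This gives an exponential probability bound that does not weaken as the damping vanishes. The bound is strong enough to survive shifting the forcing toward any chosen near-solution.

**A Reference Solution.** By rigidity, it suffices to understand one near-solution. Let $\xi\in\mathbb R^{2n}$ be standard Gaussian and independent of $U,V$, and iterate
$$u_0=0,\qquad u_{\ell+1}=Q(|u_\ell|+\xi).\tag{2}$$

**Proposition 5.2 (Joint law).** *Let $\phi,\phi'$ be balanced, with alignment tending to $\tau$. Run (2) for both with the same $U,V,\xi$. If $\ell\to\infty$ slowly enough with $n$, then $(h,g)=u_\ell/\sqrt\ell$ and $(h',g')=u'_\ell/\sqrt\ell$ are near-solutions. The empirical laws of $(h_i,h_i')$ and $(g_i,g_i')$ converge in probability, in quadratic Wasserstein distance, to that of a standard Gaussian pair of correlation $\cos\Theta(\tau)$.*

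We call $(h,g)$ a *reference solution*. By Theorem 5.1, two reference solutions for the same $\phi$ differ by $o(1)$. For nonzero vectors, write $a\simeq b$ if $a/\|a\|-b/\|b\|=o(1)$.

**Proposition 5.3 (Identification).** *Let $M=M_\sigma$ have an admissible spectrum, value $v$ and reference solution $(h,g)$. Uniformly over its equilibria,*
$$nx=\sqrt{2\pi}\,h_++o(1),\qquad ny=\sqrt{2\pi}\,g_++o(1).$$
*Moreover, $v\mathbf 1-My\simeq h_-$ when $My\ne0$, and $M^\top x-v\mathbf 1\simeq g_-$ when $M^\top x\ne0$.*

**Reweighted Truncation.** Consider compressors that keep the singular vectors and choose a new admissible spectrum from the old one. By Theorem 4.1, the best of them maximizes the alignment.

**Proposition 5.4 (Optimal weights).** *Let $n/2<k<n$. There is $b>0$ such that the angles*
$$\phi_j'=\arg(e^{i\phi_j}-b)\quad(j\le k),\qquad \phi_j'=0\quad(j>k)$$
*satisfy $\sum_j\cos\phi'_j=0$. The spectrum $\sigma_j'=\tan(\phi_j'/2)$ maximizes the alignment with $\sigma$ among admissible spectra of rank at most $k$. Plain truncation attains the maximum only if $\sigma_1=\sigma_k$.*

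## 6 Examples

The values below are evaluations of the formulas in Section 4. They are not simulations.

| spectrum | $k/n$ | $\sigma_{k+1}/\sigma_1$ | limiting $d_H$ | share of actions changing support status |
|---|---|---|---|---|
| flat | 0.99 | 1 | 0.71 | 0.11 |
| $1/j$ | 0.75 | about $4/(3n)$ | 1.48 | 0.24 |
| $2^{-j}$ | 1/3 | $2^{-n/3}$ | at least 2.30 | not determined |
| $2^{-j}$ | 0.51 | $2^{-0.51n}$ | 0 | 0 |

**Gaussian payoffs.** A matrix with i.i.d. $N(0,1/n)$ entries has Haar singular vectors independent of its singular values, so the results apply by conditioning. The quarter-circle law gives $\lambda^2\to1/2$. Drop a fraction $\delta$ of the directions, and let $n\to\infty$ and then $\delta\to0$. We get $m_k\sim\pi^2\delta^3/6$ and $\Theta/\pi\sim2^{-1/3}\delta$. In this limit, $2^{-1/3}$ actions per player enter or leave the support for each discarded direction.

## A Proofs

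We pass to subsequences freely, since it suffices to prove each limit along a further subsequence of any given one. Uniformity over equilibria follows by treating an arbitrary measurable choice. We use two classical results.

**Wendel's theorem.** A uniformly random subspace of codimension $k$ in $\mathbb R^n$ meets $\Delta$ with probability $\mathbb P(\mathrm{Bin}(n-1,\frac12)\ge k)$. When it does, it almost surely contains a strictly positive vector.

**Gordon's inequality** (Gordon, 1988), applied to the orthant. If $\Gamma$ is a standard Gaussian $d\times n$ matrix, then with probability at least $1-e^{-t^2/2}$,
$$\|\Gamma y\|_2\ge\big(\sqrt{d-1}-\sqrt{n/2}-t\big)\|y\|_2\quad\text{for all }y\ge0 .$$
Also $\|\Gamma\|_2\le3\sqrt n$ w.h.p. for $d\le n$. Taking $L=\ker\Gamma$, we see that a uniformly random subspace $L$ of dimension at most $(\frac12-\delta)n$ satisfies, w.h.p. and for some $c_\delta>0$,
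$$\operatorname{dist}(y,L)\ge c_\delta\|y\|\quad\text{for all }y\ge0.\tag{3}$$

### A.1 The iteration and the proof of Proposition 5.2

**Lemma A.1.** *Let $\phi^1,\phi^2$ be balanced, with pairwise alignments tending to $\tau_{ab}$, and let $u^a_\ell$ be their iterates. For any fixed number of rounds, on an enlarged probability space, $u^a_\ell=Z^a_\ell+o(1)$. The array $(Z^a_\ell)$ is independent of $\xi$, its $2n$ rows are i.i.d. centered Gaussian vectors, $Z_0^a=0$, and within a row*
$$\mathbb E Z^a_{\ell+1}Z^b_{m+1}=\tau_{ab}\big(\mathbb E|Z^a_\ell||Z^b_m|+1\big).\tag{4}$$
*Moreover, $W^\top(|u^a_\ell|+\xi)$ is within $o(1)$ of a vector with i.i.d. $N(0,\ell+1)$ entries.*

*Proof.* View the iteration as a sequence of queries. A round sends the two halves of $|u^a_\ell|+\xi$ to $U^\top$ and $V^\top$ and receives answers $q,q'$. It then sends $(\cos\Phi^a)q+(\sin\Phi^a)q'$ to $U$ and $-(\sin\Phi^a)q+(\cos\Phi^a)q'$ to $V$.

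Condition on the past, including the revealed relations $Ua_i=b_i$. Then $U$ is a Haar isometry from $\{a_i\}^\perp$ onto $\{b_i\}^\perp$. Hence, if a known bounded vector $a$ has projection $o(1)$ on the span of the $a_i$, then $Ua=\|a\|\gamma+o(1)$ for a standard Gaussian $\gamma$ independent of the past. The same holds for $U^\top$, $V$ and $V^\top$.

We prove by induction that every answer is, up to $o(1)$, a fixed linear combination of such Gaussian vectors, with disjoint families for the four maps. Assume this for the answers received so far. The law of large numbers gives three facts about the queries formed so far, including the next one.

1. The queries to $U^\top$ indexed by $(a,\ell)$ and $(b,m)$ have inner product tending to $c=\mathbb E|Z^a_\ell||Z^b_m|+1$.
2. The corresponding queries to $U$ have inner product tending to $\tau_{ab}c$, because $q$ and $q'$ come from independent families.
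3. Every query to $U^\top$ is asymptotically orthogonal to every answer from $U$, because $\mathbb E|Z|Z'=0$ for a centered Gaussian pair. Every query to $U$ is asymptotically orthogonal to every answer from $U^\top$, because $n^{-1}\operatorname{tr}\cos\Phi^a\to0$.

The same facts hold for $V$. Subtract from the next query its projection on the earlier queries to the same map, using the limiting coefficients. If the remainder has limiting norm zero, drop it. This changes later vectors by $o(1)$, since the iteration is Lipschitz. Otherwise reveal its image.

By this rule and fact 3, the revealed vectors on each side of the map are asymptotically orthogonal and have positive limiting norms. So the new image is a fixed multiple of a fresh Gaussian, up to $o(1)$. This closes the induction. The four maps are isometries, so facts 1 and 2 give the stated covariances. ∎

*Proof of Proposition 5.2.* By (4), $Z^a_\ell$ has variance $\ell$. The correlation $\rho_\ell$ of $Z^1_\ell$ and $Z^2_\ell$ satisfies
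$$\rho_1=\tau,\qquad(\ell+1)\rho_{\ell+1}=\tau\big(\ell K(\rho_\ell)+1\big).$$
Put $\rho=\cos\Theta(\tau)$. If $|\tau|=1$, then $\rho_\ell=\rho$ for all $\ell$. Otherwise $|\rho_{\ell+1}-\rho|\le|\tau||\rho_\ell-\rho|+1/(\ell+1)$, so $\rho_\ell\to\rho$. A diagonal choice of $\ell$ gives the limit law.

The map in (2) is nonexpansive, so $\|u_{\ell+1}-u_\ell\|\le\|u_1\|=\|\xi\|$. Therefore $\|u_\ell-Q|u_\ell|\|\le2\|\xi\|$, and $u_\ell/\sqrt\ell$ is a near-solution. ∎

### A.2 Proof of Theorem 5.1

Put $\mathcal N(\epsilon)=\{u:\|u\|\le1,\ \|u-Q|u|\|\le\epsilon\}$. After scaling, a near-solution lies w.h.p. in $\mathcal N(\epsilon_n)$ for some deterministic $\epsilon_n\to0$. We prove both claims uniformly over this set.

*Step 1 (small Gaussian width).* For fixed $\epsilon\in(0,1]$, w.h.p.
$$\sup_{u\in\mathcal N(\epsilon)}\big|\langle\xi,|u|\rangle\big|\le5\sqrt\epsilon.\tag{5}$$
Indeed, for $u\in\mathcal N(\epsilon)$, orthogonality of $Q$ gives
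$$\langle u_{\ell+1},u\rangle\ge\langle|u_\ell|+\xi,|u|\rangle-\epsilon\|u_{\ell+1}\|\ge\langle u_\ell,u\rangle+\langle\xi,|u|\rangle-\epsilon\|u_{\ell+1}\|.$$
Sum these inequalities and use $\|u_i\|^2=2i+o(1)$ from Lemma A.1. This yields
$$\ell\langle\xi,|u|\rangle\le(1+\epsilon\ell)\sqrt{2\ell}+o(1).$$
Take $\ell=\lceil1/\epsilon\rceil$, and repeat with $-\xi$ to obtain (5).

*Step 2 (an exact law).* Fix $\eta\in(0,1)$. Call a vector *good* if each of its parts $f$ satisfies
$$\big|\|f\|-\sqrt\pi\langle\mathbf 1,f\rangle\big|\le\eta\|f\|.$$
We have $(\mathbb EG_+^2)^{1/2}=\sqrt\pi\,\mathbb EG_+$. By Chernoff bounds there is $\kappa=\kappa(\eta)\in(0,1]$ with $\mathbb P(\xi\text{ is not good})\le e^{-4\kappa^2n}$ for large $n$.

For $\beta\in(0,\frac12]$, let $F(a)$ be the fixed point of the contraction
$$w\mapsto Q\big((1-\beta)|w|+\beta a\big).$$
The map $F$ is positively homogeneous, and $\|F(a)\|\le\|a\|$. We claim that for every $\beta$,
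$$\mathbb P(F(\xi)\text{ is good})=\mathbb P(\xi\text{ is good}).\tag{6}$$

For a diagonal sign matrix $S$, put $w_S=\beta(I-(1-\beta)QS)^{-1}Q\xi$. Given $Q$, this vector has a density, so almost surely it has no zero coordinate. The vector $F(\xi)$ has sign pattern $S$ exactly when $Sw_S>0$, and then it equals $w_S$.

The signs and the two halves divide the coordinates into four blocks. Let $O$ act orthogonally on each block. Then $(OQO^\top,O\xi)$ has the law of $(Q,\xi)$, and this substitution sends $w_S$ to $Ow_S$. So the directions of the nonempty blocks of $w_S$ are independent and uniform, as are those of $\xi$. The event that $Sw_S>0$ and $w_S$ is good depends only on these directions. Summing over $S$ proves (6).

*Step 3 (shifting the forcing).* By (5), (6) and Markov's inequality, w.h.p. the matrix $Q$ has two properties:

- $\mathbb P_\xi(F(\xi)\text{ is not good})\le e^{-2\kappa^2n}$.
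- With $\mathbb P_\xi$-probability at least $\frac12$, both $\|\xi\|\le2$ and (5) with $\epsilon=2\beta$ hold.

Fix such a $Q$ and any $u\in\mathcal N(\epsilon_n)$. The density of $\xi+\kappa|u|$ with respect to $\xi$ has second moment at most $e^{\kappa^2n}$. By Cauchy–Schwarz, $F(\xi+\kappa|u|)$ fails to be good with probability at most $e^{-\kappa^2n/2}$. For large $n$, we can therefore fix a value of $\xi$ satisfying both bounds in the second property for which
$$w=F(|u|+\xi/\kappa)$$
is good.

Put $R=3/\kappa$. Then $\|w\|\le R$ and $\|w-Q|w|\|\le2\beta R$, so $w/R$ and $u$ both lie in $\mathcal N(2\beta)$. By (5),
$$\langle\xi/\kappa,\ |w|-|u|\rangle\le20\sqrt{2\beta}/\kappa^2.$$
Now take squared norms in the identity
$$w-Q|u|=Q\big((1-\beta)(|w|-|u|)+\beta\xi/\kappa\big).$$
With $d=\|w-u\|$, we obtain
$$d^2\le(1-\beta)^2d^2+\big(40\sqrt2\,\beta^{3/2}+4\beta^2\big)/\kappa^2+o(1).$$
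Hence $d^2\le61\sqrt\beta/\kappa^2+o(1)$. The constant $\kappa$ does not depend on $\beta$, so we may fix $\beta$ small enough that $d\le\eta$ for large $n$. Since $w$ is good, each part of $u$ satisfies $|\|f\|-\sqrt\pi\langle\mathbf 1,f\rangle|\le5\eta$. This proves the first claim.

*Step 4 (convexity).* For $u,u'\in\mathcal N(\epsilon_n)$, put $p=|u|+|u'|$ and $q=|u+u'|$. Then $0\le q\le p$ and $\|q\|\ge\|p\|-2\epsilon_n$, so
$$\|p-q\|^2\le\|p\|^2-\|q\|^2=o(1).$$
Thus $u+u'$ is a near-solution with parts $f+f'+o(1)$. Applying the first claim to all three vectors gives $\|f+f'\|=\|f\|+\|f'\|+o(1)$. Squaring proves the second claim. ∎

### A.3 Proof of Proposition 5.3

Two issues remain. The value need not vanish, and a strategy may be much smaller or larger in norm than its payoff vector.

Sort $\sigma$ in decreasing order and scale it so that $\lambda=1$. Replacing $M$ by $-M^\top$ exchanges the players and the two halves of $Q$. Each statement below therefore has a mirror image for the other player.

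For fixed $\delta\in(0,\frac12)$, put $j_\pm=\lceil(\frac12\pm\delta)n\rceil$. Apply (3) to the span of $\{Ve_j:j>j_+\}$ and to the span of $\{Ue_j:j<j_-\}$. This gives a constant $C_\delta$ such that, w.h.p.,
$$\sigma_{j_+}\|y\|\le C_\delta\|My\|\quad\text{for all }y\ge0,\tag{7}$$
$$\|My\|\le C_\delta\,\sigma_{j_-}\|y\|\quad\text{whenever }\|(My)_+\|\le\|My\|/C_\delta.\tag{8}$$

Along a subsequence, the empirical law of the angles tends to a law $\mu$ with $\int\cos\,d\mu=0$. Call the spectrum *split* if $\mu$ gives mass $\frac12$ to each of $0$ and $\pi$.

- In the split case, $\sigma_{j_-}\to\infty$ and $\sigma_{j_+}\to0$ for every $\delta$.
- Otherwise $\mu(\{0\})$ and $\mu(\{\pi\})$ are both below $\frac12$. For some $\delta$, both $\sigma_{j_\pm}$ then stay between positive constants.

*Step 1 (subspaces in the split case).* Let $T_0$ be spanned by the first $\lfloor n/2\rfloor$ coordinate vectors, and put $B_0=T_0^\perp$. The angle vector equal to $\pi$ on $T_0$ and $0$ on $B_0$ has alignment $1-o(1)$ with $\phi$. By Proposition 5.2, we may take $(h,g)$ to be its reference solution.

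The two halves of (2) then decouple, so $(U,h)$ and $(V,g)$ are independent. The vector $g$ depends on $V$ only through $VB_0$. With $P_L$ denoting projection on $L$, the fixed-point equation gives $g_+=P_{VB_0}|g|+o(1)$.

Say that $a$ is *near* $L$ if $\operatorname{dist}(a,L)=o(\|a\|)$, and *nearly nonnegative* if $\|a_-\|=o(\|a\|)$. We claim:

**(H)** *Let $B\supseteq B_0$ and $T\supseteq T_0$ be subspaces of dimension $n/2+o(n)$, independent of $(V,g)$. A nonzero, nearly nonnegative $a$ satisfies $a\simeq g_+$ if it is near $VB$, and $a\simeq g_-$ if it is near $VT$. Also $P_{VT}\,g_+=o(1)$.*

Condition on $B$. Multiplying $V$ on the right by an orthogonal map preserving $B_0$ changes neither $g$ nor the law of $V$. So we may assume that $B$ is a coordinate subspace. Given $VB_0$ and $g$, the space $V(B\cap T_0)$ is uniformly random of dimension $o(n)$ inside $VT_0$. The projections of $g_\pm$ on it are therefore $o(1)$.

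It follows that $(0,g)$ and $(0,a/\|a\|)$ are both near-solutions for the balanced angle vector equal to $0$ on $B$ and $\pi$ elsewhere. Theorem 5.1 gives $a\simeq g_+$. The same argument applies to $T$, using $V(T\cap B_0)$ and $(0,-a/\|a\|)$. It also shows that $P_{VT}\,g_+=o(1)$. This proves (H).

We next record two ways of producing such subspaces.

**(T1)** *If $y\ge0$ and $y\simeq g_+$, then $My$ is near $UT$ for some $T\supseteq T_0$ of dimension $n/2+o(n)$ determined by $(V,g)$.*

Let $T$ be spanned by $e_1,\dots,e_{j_+}$ and $\operatorname{diag}(\sigma)V^\top g_+$. Then $\operatorname{dist}(My,UT)\le\sigma_{j_+}\,o(\|y\|)$, which is $o(\|My\|)$ by (7). This holds for each fixed $\delta$, and hence for $\delta\to0$ slowly enough.

**(T2)** *If $-My\simeq h_-$, then $y$ is near $VB$ for some $B\supseteq B_0$ of dimension $n/2+o(n)$ determined by $(U,h)$.*

Let $B$ be spanned by the $e_j$ with $j>j_-$ and by $\sum_{j\le j_-}\sigma_j^{-1}(U^\top h_-)_je_j$. Then $\operatorname{dist}(y,VB)\le o(\|My\|)/\sigma_{j_-}$, which is $o(\|y\|)$ by (8). Again let $\delta\to0$ slowly.

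*Step 2 (one player).* Suppose $y\ge0$ is nonzero and $s=-My$ is zero or nearly nonnegative. We show that $y\simeq g_+$, and that $s\simeq h_-$ unless $s=0$.

By (1), $Q(s,y)=(-s,y)$. So $(-s,y)$, normalized to length one, is a near-solution. If the spectrum is not split, (7) and (8) make $\|s\|$ and $\|y\|$ comparable, and Theorem 5.1 gives both conclusions.

Now let the spectrum be split. If $\|y\|\ge\|s\|$, Theorem 5.1 gives $y\simeq g_+$. Then (T1) and the mirror image of (H) give $s\simeq h_-$ when $s\neq0$. If $\|s\|>\|y\|$, Theorem 5.1 gives $s\simeq h_-$. Then (T2) and (H) give $y\simeq g_+$.

*Step 3 (both players).* By symmetry, work on the event $v\le0$. Put $X=nx$, $Y=ny$ and $\nu=nv$. Since $-MY\ge|\nu|\mathbf 1$, Step 2 applies to $Y$. The normalization $\langle\mathbf 1,Y\rangle=1$ gives $Y=\sqrt{2\pi}\,g_++o(1)$.

If $\nu=0$, Step 2 applies to $X$ as well and we are done. Assume $\nu<0$. Then $|\nu|=o(\|MY\|)$, because $-MY\ge|\nu|\mathbf 1$ while $h_-$ vanishes on $n/2+o(n)$ coordinates.

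Put $r=M^\top X$, so that $r\ge\nu\mathbf 1$ and $\nu=\langle Y,r\rangle$. We claim that $|\nu|=o(\|r\|)$. There are three cases.

- The spectrum is not split. Then $\|MY\|=O(1)$ by (8). By the mirror image of (7), $\|r\|\ge c\|X\|\ge c$ for some $c>0$. The claim follows.
- The spectrum is split and $\|r\|\ge\|X\|$. Since $\sigma_{j_+}\to0$, the vector $r$ is near $VT$ for a deterministic $T$ as in (H).
- The spectrum is split and $\|r\|<\|X\|$. Since $\sigma_{j_-}\to\infty$, the vector $X$ is near $UB$ for a deterministic $B$ as in (H). The mirror image of (H) gives $X\simeq h_+$. The mirror image of (T1) then puts $r$ near $VT$, with $T$ independent of $(V,g)$.

In the last two cases, $P_{VT}\,g_+=o(1)$ gives $\nu=\langle Y,r\rangle=o(\|r\|)$.

Thus $r$ is nearly nonnegative, and Step 2 gives $X\simeq h_+$ and $r\simeq g_-$. Finally, $\nu\mathbf 1$ is negligible against both $MY$ and $r$, so subtracting it does not affect their limiting directions. ∎

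### A.4 Proofs of Theorems 4.1, 4.2 and 4.3

*Proof of Theorem 4.1.* Part (i) follows from Propositions 5.2 and 5.3. For (ii), use $|G-G'|=|G_+-G_+'|+|G_--G_-'|$ and symmetry. Each player contributes
$$\sqrt{2\pi}\,\mathbb E|G_+-G'_+|=\sqrt{\pi/2}\ \mathbb E|G-G'|=2\sin(\Theta/2).$$

For (iii), Wendel's theorem shows that w.h.p. the kernels miss $\Delta$, so all of Proposition 5.3 applies. We have $y\simeq g_+$, and the vector $M^\top x-v\mathbf 1\simeq g_-$ vanishes on the support of $y$. The limit law of $g$ has no atom at zero. Hence the support of $y$ differs from $\{i:g_i>0\}$ in $o(n)$ places. The same holds for the other three strategies. Finally, $G$ and $G'$ have opposite signs with probability $\Theta/\pi$. ∎

*Proof of Theorem 4.2.* The distance formula is Theorem 4.1(ii). Put $t=\lambda_k/\lambda<1$, $\psi_j=\phi_j/2$ and $p_j=\sin^2\psi_j$. Primes refer to $M_k$. For $j\le k$ we have $\tan\psi_j=t\tan\psi_j'$, so
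$$\sin^2(\psi_j'-\psi_j)=(p_j'-p_j)\frac{\sin(\psi'_j-\psi_j)}{\sin(\psi_j'+\psi_j)}=(p_j'-p_j)\frac{1-t}{1+t}.$$
Both $p$ and $p'$ sum to $n/2$, so $\sum_{j\le k}(p_j'-p_j)=nm_k$. Therefore
$$1-\tau_k=\frac2n\sum_j\sin^2(\psi'_j-\psi_j)=2m_k\frac{1-t}{1+t}+2m_k=\frac{4m_k}{1+t}.$$
This lies between $2m_k$ and $4m_k$, which gives the cube-root law.

Put $\delta=1-k/n$. The discarded $p_j$ are the smallest, so $m_k\le\delta/2$. Let $w_j=1-p_j$, and let $\bar w<1$ be the mean of $w_j$ over $j>k$. For $j\le k$ we have $w_j\le\bar w$ and $w_j'=t^2w_j/(1-(1-t^2)w_j)$. Hence
$$\frac12-\delta=\frac1n\sum_{j\le k}w_j'\le\frac{t^2(\frac12-\delta\bar w)}{1-(1-t^2)\bar w}.$$
This rearranges to $t^2\ge1-2\delta$. So
$$1-\tau_k\le\frac{2\delta}{1+\sqrt{1-2\delta}}=1-\sqrt{1-2\delta}.$$
Every step is an equality for a flat spectrum. ∎

*Proof of Theorem 4.3.* The two kernels are independent uniformly random subspaces of codimension $k$. Suppose both meet $\Delta$. Then the value is zero, and almost surely $\ker M_k^\top$ contains some $x^0>0$. An optimal $y$ satisfies $M_ky\le0$ and $x^{0\top}M_ky=0$, so $M_ky=0$. The row player is symmetric, and the identity follows. Conversely, the identity forces both kernels to meet $\Delta$. Wendel's theorem gives the probability.

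Since $D(1)=0$, for the lower bound we may assume $k/n\to\alpha<\frac12$. Put
$$J=\{k+1,\dots,k+\lceil n/2+n^{2/3}\rceil\}.$$
By Wendel's theorem, w.h.p. there are $x',y'\in\Delta$ in the spans of $\{Ue_j\}_{j\in J}$ and $\{Ve_j\}_{j\in J}$ respectively. They form an equilibrium of $M_k$.

Let $\phi'$ equal $0$ on $J$ and $\pi$ elsewhere. This angle vector is balanced, and both $(x',0)$ and $(0,y')$ solve its fixed-point equation exactly. Theorem 5.1 gives $nx'=\sqrt{2\pi}\,h'_++o(1)$ and $ny'=\sqrt{2\pi}\,g'_++o(1)$. As in Theorem 4.1, the distance from $(x',y')$ to every equilibrium of $M$ is $D(\tau)+o(1)$, where
$$\tau=\frac2n\sum_{j\in J}\cos\phi_j .$$
The numbers $\cos\phi_j$ are nondecreasing, and their sum over $j>k$ is at most $k$. Their mean over $J$ is thus at most $k/(n-k)$. So $\tau\le k/(n-k)+o(1)$, which proves the bound.

Finally, let $k=o(n)$. Each kernel polytope has a vertex with at most $k+1$ nonzero coordinates. By Proposition 5.3 and Cauchy–Schwarz, an optimal strategy of $M$ puts mass $O(\sqrt{(k+1)/n})$ on any such set. Each player therefore contributes $2-o(1)$. ∎

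### A.5 Proof of Theorem 4.4

Put $d=n-k$ and $\hat z=(\hat x,\hat y)$. Let $P$ and $\Pi$ project on $\ker M_k$ and $\ker M_k^\top$, and let $(h,g)$ be a reference solution for $M_k$.

The discarded angles are zero, so the fixed-point equation gives $Pg=P|g|+o(1)$. Thus $Pg_+=P|g|+o(1)$. With $\ell$ growing slowly enough, the last assertion of Lemma A.1 gives $\|P|g|\|^2=d/n+o(1)$. By Proposition 5.3,
$$\|P\hat y\|_2^2=(2\pi+o(1))\,d/n^2.$$

Condition on the first $k$ columns of $U$ and $V$. This fixes $\hat z$, $P$ and $\Pi$. The remaining columns are independent uniform orthonormal bases of the two kernels. Since $\|E\|_F/\|E\|_2\to\infty$, Chebyshev's inequality gives
$$\|E\hat y\|_2^2=(1+o(1))\frac{\|E\|_F^2}{d}\|P\hat y\|_2^2=(2\pi+o(1))\frac{\|E\|_F^2}{n^2}.$$

The direction of $E\hat y$ is distributed as that of $\Pi\gamma$, with $\gamma$ standard Gaussian. By concentration on the sphere, $\Pi=(d/n)I+o(1)$ uniformly in its entries. So $\sqrt{n/d}\,\Pi\gamma$ has variances $1+o(1)$ and correlations $o(1)$. Its maximum over any fixed set of at least $n/3$ indices is $(1+o(1))\sqrt{2\log n}$. The upper bound is a union bound, and the lower bound follows from Slepian's comparison with an equicorrelated Gaussian vector.

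Every coordinate of $M_k\hat y$ is at most the value $v_k$ of $M_k$, with equality on the support of $\hat x$. By Proposition 5.3, that support has at least $n/3$ elements w.h.p. Hence
$$\max_i(M\hat y)_i=v_k+(1+o(1))\sqrt{\frac{2\log n}{n}}\ \frac{\sqrt{2\pi}\,\|E\|_F}{n}.$$
Subtracting the mirror estimate for $\min_j(M^\top\hat x)_j$ cancels $v_k$ and gives the formula.

For the uniform pair, $M\mathbf 1/n$ has a uniform direction and Euclidean norm $(1+o(1))\|M\|_F/n$, and so does $M^\top\mathbf 1/n$. Its gap is therefore $(1+o(1))\sqrt{8\log n}\,\|M\|_F/n^{3/2}$. ∎

### A.6 Proof of Proposition 5.4

The sum $\sum_j\cos\phi_j'$ is positive at $b=0$ and tends to $n-2k<0$ as $b\to\infty$. So a suitable $b$ exists.

Take any competing spectrum, with support $I$ and angles $\chi_j$. Since $\sum_j\cos\chi_j=0$, its alignment satisfies
$$n\tau=\sum_j\operatorname{Re}\big[(e^{i\phi_j}-b)e^{-i\chi_j}\big]\le\sum_j(\cos\phi_j-b)+\sum_{j\in I}\Big(|e^{i\phi_j}-b|-\cos\phi_j+b\Big).$$
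The last summand is nonnegative and increasing in $\phi_j$. The bound is therefore largest for $I=\{1,\dots,k\}$. For this set it is attained exactly when $\chi=\phi'$.

Equality requires $\sin(\chi_j-\phi_j)/\sin\chi_j=b$ for all $j\le k$. For plain truncation, with $t=\lambda_k/\lambda<1$, this ratio equals
$$\frac{1-t}{t}\cdot\frac{t\lambda^2+\sigma_j^2}{\lambda^2+\sigma_j^2}.$$
It is strictly increasing in $\sigma_j$, so it is constant only if $\sigma_1=\sigma_k$. ∎

## Conclusion

When the singular vectors of a square game are in random position, truncation needs asymptotically at least half the rank to preserve the equilibrium set, whatever the spectrum. Beyond half rank, the alignment determines the displacement and the change of support. The error that matters is the discarded ridge degrees of freedom, and it enters through a cube root.

The limits proved here come without rates, and for $k/n\to\alpha\in(0,\frac12)$ we have only a lower bound on the distance. Rectangular games and games with structured singular vectors, such as poker, are not covered.
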